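# Distribution-Free Learning of Populations of Parameters at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ tasks supplies $t$ samples from its own distribution, and the goal is to learn how a parameter varies across the tasks. When the tasks are coins, the optimal Wasserstein error is known to be $1/t+1/\sqrt{t\ln N}$, well below the error $1/\sqrt t$ of estimating each coin separately. We show that this gain needs no model for the observations. For arbitrary task distributions on $\mathbb R^d$, assuming only that the pooled data have second moment at most one, the minimax error for the population of means is
$$\min\Big\{\frac1{\sqrt t},\ \frac{\sqrt d}{t}+\sqrt{\frac d{t\ln N}}\Big\}$$
up to absolute constants, whenever $t\le N^{1/(5d)}$. The upper bound follows from a guarantee that holds for every population and adapts to the unknown noise of each task. On the line, it is also optimal for heavy tails with infinite variance. Finally, the rate for coins is attainable in every model of finite Hellinger dimension, without smoothness and under misspecification. The proofs encode a mean as an eigenvalue of a unitary operator and estimate the powers of this operator without bias.

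## I. Introduction

Many data sets consist of a large number of small samples: a few ratings per user, measurements per patient, or examples per client. No single task can be learned accurately from such data. The distribution of the task parameters may still be learnable, and it is often what is needed to quantify heterogeneity or to build a prior for the next task.

Tian, Kong and Valiant [1] studied this problem for $N$ coins, each tossed $t$ times. They recovered the distribution of the biases to Wasserstein error $O(1/t)$ when $N$ is exponential in $t$, and also treated a fixed number of independent coins per task. Vinayak, Kong, Valiant and Kakade [2] proved that the minimax rate is $1/t+1/\sqrt{t\ln N}$ for $t\le N^{2/9-\epsilon}$, and that maximum likelihood attains it. Musco, Musco, Rosenblatt and Singh [3] sharpened this analysis, and Lee and Kennedy [4] studied smooth populations.

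These results rely on a known likelihood. Deconvolution with repeated measurements allows an unknown noise law, but requires it to be shared by all tasks [5]. Bias corrections allow heterogeneous noise, but require a smooth population [6]. To our knowledge, it has remained open whether $1/\sqrt t$ can be beaten when each task has its own unknown, unbounded noise. The direct extensions fail. A product of $k$ observations need not be integrable when the variances differ across tasks. Truncating the data and rounding them to coins gives only the square root of the rate for coins, which is no better than $1/\sqrt t$.

We resolve this question with estimators that return signed measures. Their expectations behave like the output of an estimator with many more samples, and their fluctuations average out over the tasks. Several ingredients come from quantum algorithms, although everything here is classical. The unitary operator and its use at successive scales are due to Kothari and O'Donnell [7]. The Fourier readout is Jordan's [8], which was applied to multivariate means in [9] and combined with that operator in [10]. Truncation at an extreme quantile follows Hamoudi [11]. The passage from queries to polynomials follows Beals et al. [12], and signed weights are standard in quasiprobability simulation [13]. The multivariate analyses in [9], [10] lose logarithmic factors, so we give a self-contained analysis that loses none.

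Throughout, $N\ge2$ and
$$K=\min\{t,\lceil\ln N\rceil\},\qquad n_*=t\,\lceil K/d\rceil .$$
The paper makes three contributions.

- For every population, we learn the distribution of the means to within a constant times the average error of a sample mean of $n_*$ observations, plus a remainder that decays polynomially in $N$ (Theorem 4). This is an analogue of data amplification for discrete distributions [14].
- We prove matching lower bounds. Under a second moment, the rate is sharp in $N$, $t$ and $d$ simultaneously. On the line, it is sharp under any moment of order $p\in(1,2]$ (Theorem 5).
- We obtain the rate $1/\sqrt{tK}$ in every model of finite Hellinger dimension, with an additive term for misspecification. It is optimal for every such model that contains a line segment (Theorem 6).

## II. Preliminaries

A *population* $\Pi$ is a probability law on distributions. Tasks $P_1,\dots,P_N$ are drawn independently from $\Pi$, and we observe $t$ independent samples from each. Given a parameter $\tau(P)$ in a metric space, we estimate its law $G$ under $\Pi$. The loss is $W_1(\hat G,G)=\|\hat G-G\|_W$, where $\|\nu\|_W$ is the supremum of $\int f\,d\nu$ over $1$-Lipschitz $f$.

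We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants that may change from line to line. For an integrable distribution $P$ on $\mathbb R^d$ with mean $\mu(P)$, let
$$r_n(P)=\mathbb E\Big|\frac1n\sum_{j=1}^nX_j-\mu(P)\Big|,\qquad X_j\sim P\ \text{i.i.d.}$$
By Jensen's inequality, $r_n$ is nonincreasing and $nr_n$ is nondecreasing. Hence
$$r_{n'}(P)\le\max\{1,n/n'\}\,r_n(P).\tag{1}$$

**Definition 1.** A *signed estimator* of *weight* $B$ maps a fixed number of i.i.d. samples, and possibly independent auxiliary randomness, to a signed measure $A$ on an output space. It must satisfy two conditions.

1. $A$ always has total mass $1$ and total variation norm at most $B$.
2. For every sampling distribution $P$, the measure $A_P=\mathbb EA$ is nonnegative.

We call the probability measure $A_P$ the *law of the output*. Probabilities and expectations involving the output always refer to this law.

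An ordinary estimator, viewed as a point mass, has weight $1$. All maps below are measurable, and ties are broken by a fixed rule.

**Lemma 1.** Let $A$ be a signed estimator of weight $B$. For each output $s$, let $A^s$ be a signed estimator of weight $B'$, run on one common set of fresh samples. Then $A(ds)A^s(ds')$ is a signed estimator of weight $BB'$, and its law is $A_P(ds)A^s_P(ds')$.

*Proof.* Integrating over $s'$ first gives the total mass and the bound on total variation. The formula for the law follows from independence and Fubini's theorem. ∎

We may therefore call signed estimators adaptively, post-process their outputs, and analyze the result as an ordinary randomized algorithm. Sample sizes add and weights multiply. The next lemma turns such an algorithm into an ordinary estimator of $G$.

**Lemma 2.** Suppose a signed estimator uses $t$ samples, has weight $B$, and has output $\hat\tau$ in a finite set $S$. Let $\bar A$ be the average of the $N$ signed measures it produces on the tasks. Let $\hat G$ be a probability measure on $S$ nearest to $\bar A$ in $\|\cdot\|_W$. Then
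$$\mathbb EW_1(\hat G,G)\le\mathbb E_\Pi\mathbb E\,\mathrm{dist}(\hat\tau,\tau(P))+\mathrm{diam}(S)\,B\sqrt{|S|/N}.$$

*Proof.* The measure $H=\mathbb E\bar A$ is a probability measure on $S$, so $W_1(\hat G,H)\le2\|\bar A-H\|_W$. Drawing $P\sim\Pi$ and then $\hat\tau\sim A_P$ couples $H$ with $G$, so $W_1(H,G)$ is at most the first term. Next,
$$2\|\bar A-H\|_W\le\mathrm{diam}(S)\sum_{s\in S}|\bar A(s)-H(s)|.$$
Since $\sum_sA(s)^2\le B^2$ and the tasks are independent, $\sum_s\mathrm{Var}\,\bar A(s)\le B^2/N$. Cauchy–Schwarz completes the proof. ∎

## III. Learning Populations of Means: A Randomized Spectral Approach

We construct a signed estimator that uses $O(\sqrt{dn})$ samples and is as accurate as the mean of $n$ samples. We first refine a rough guess once, then iterate the refinement, and finally remove the need to know the noise level.

### A. Operator Power Estimation

Let $\mathcal Ff(x)=(2\pi)^{-d/2}\int e^{-i\langle u,x\rangle}f(u)\,du$ be the unitary Fourier transform. Let $\psi(u)=(2\pi)^{-d/4}e^{-|u|^2/4}$. Thus $\psi^2$ is the standard Gaussian density and $\int|\nabla\psi|^2=d/4$. Given an integer $k\ge1$, put $\rho=125\sqrt d/k$ and $\Lambda=1/(160\rho)$. For $u,z\in\mathbb R^d$, define
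$$y_u(z)=\Lambda\tanh\frac{\langle u,z\rangle}{\Lambda},\qquad \omega_u(z)=\frac{1+iy_u(z)}{1-iy_u(z)}.$$
For a random vector $Z$, consider the operator
$$(U_uf)(z)=2\,\mathbb E[\omega_u(Z)f(Z)]-\omega_u(z)f(z).$$
It multiplies by a function of modulus one and then reflects about the constants. It is therefore unitary on $L^2$ of the law of $Z$, whatever that law is. Algorithm 1 replaces each application of $U_u$ by an unbiased one-sample version.

> **Algorithm 1: One refinement**
>
> **Input:** Samples $Y_0,\dots,Y_{2k}$, center $c$, radius $R>0$.
>
> 1. Set $Z_l=\rho(Y_l-c)/R$.
> 2. For each $u$, set $f_{u,0}=1$ and, for $l=1,\dots,k$,
> $$f_{u,l}(z)=2\omega_u(Z_l)f_{u,l-1}(Z_l)-\omega_u(z)f_{u,l-1}(z).$$
> Define $f'_{u,k}$ in the same way from $Z_{k+1},\dots,Z_{2k}$.
> 3. Let $F$ and $F'$ be the Fourier transforms in $u$ of $\psi(u)f_{u,k}(Z_0)$ and $\psi(u)f'_{u,k}(Z_0)$.
> 4. To the measure $\mathrm{Re}(F\overline{F'})\,dx$, add a signed atom at $0$ that makes the total mass $1$.
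>
> **Return:** The image of this measure under $x\mapsto c+Rx/(250\sqrt d)$.

**Theorem 1.** Algorithm 1 is a signed estimator of weight $3^{2k+1}$. Suppose that $Y$ has mean $\mu$, that $\mathbb E|Y-\mu|^2=\sigma^2$, and that
$$|c-\mu|\le R,\qquad k\ge C_0\sqrt{d(1+\sigma^2/R^2)},\qquad C_0=5\cdot10^5.$$
Then its output is within $R/12$ of $\mu$ with probability at least $3/4$.

*Proof.* **The law.** Let $\Psi(u,z)=\psi(u)(U_u^k1)(z)$. By unitarity, $\Psi$ is a unit vector in $L^2(du\otimes\mathrm{law}(Z))$.

By induction, $|f_{u,l}|\le3^l$ and $\mathbb Ef_{u,l}(z)=(U_u^l1)(z)$. Given $Z_0$, the functions $F$ and $F'$ are therefore independent with mean $\mathcal F\Psi(\cdot,Z_0)$. By Plancherel's theorem, their $L^2$ norms are at most $3^k$.

It follows that $\mathrm{Re}(F\overline{F'})$ has $L^1$ norm at most $9^k$, and that its expectation is the probability density
$$x\mapsto\mathbb E|\mathcal F\Psi(x,Z)|^2.\tag{2}$$
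The added atom has expected mass zero and absolute mass at most $1+9^k$. This proves the first claim, with no assumption on $Y$.

**An eigenvalue of $U_u$.** Put $m=\mathbb EZ$, $w=1/4000$ and $\epsilon=20w$. The hypotheses give $|m|\le\rho\le w$ and $\mathbb E|Z|^2\le w^2$. In particular, $1/\Lambda\le8\epsilon$. The seminorm
$$g(u)=\max\big\{|\langle u,m\rangle|/\rho,\ (\mathbb E\langle u,Z\rangle^2)^{1/2}/w\big\}$$
is $1$-Lipschitz and satisfies $\int g^2\psi^2\le2$.

Fix $u$ in the open convex set $\Omega=\{g<20\}$. Write $\zeta=\langle u,Z\rangle$ and $y=y_u(Z)$. Then $|\mathbb E\zeta|\le1/(8\Lambda)$ and $\mathbb E\zeta^2\le\epsilon^2$. Also $|y|\le\min\{\Lambda,|\zeta|\}$ and $|y-\zeta|\le\zeta^2/\Lambda$, so $|\mathbb Ey|<1/(3\Lambda)$.

For $|T|\le1/(2\Lambda)$ we have $|Ty|\le1/2$. Consider
$$\Gamma(u,T)=\mathbb E\frac{y-T}{1+Ty}=\mathbb Ey-T\,\mathbb E\frac{1+y^2}{1+Ty}.$$
The last expectation is at least $2/3$, so $\Gamma$ changes sign on this interval. Moreover, $\Gamma$ is continuously differentiable, with
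$$\partial_T\Gamma=-\mathbb E[(1+y^2)(1+Ty)^{-2}]\le-4/9.$$
There is thus a unique root $T(u)$, and it is continuously differentiable on $\Omega$.

Put $\theta(u)=\arctan T(u)$ and $\tilde y=(y-T)/(1+Ty)$ at this root. Then $\mathbb E\tilde y=0$. The identity $1+i\tilde y=(1+iy)(1-iT)/(1+Ty)$ gives $\omega_u=e^{2i\theta}(1+i\tilde y)/(1-i\tilde y)$. Consequently,
$$U_u(1-i\tilde y)=e^{2i\theta}\big(2-(1+i\tilde y)\big)=e^{2i\theta}(1-i\tilde y).$$
This eigenvector is close to $1$, because $\|\tilde y\|_2\le2(\epsilon+|T|)\le10\epsilon$. By unitarity,
$$\|U_u^k1-e^{2ik\theta(u)}1\|_2\le20\epsilon=1/10\qquad(u\in\Omega).\tag{3}$$

**The gradient of the phase.** Implicit differentiation gives
$$\nabla\theta=\frac{\mathbb E[Z\,\mathrm{sech}^2(\zeta/\Lambda)(1+Ty)^{-2}]}{\mathbb E[(1+y^2)(1+Ty)^{-2}]}.$$
We have $|(1+Ty)^{-2}-1|\le6|Ty|\le3|\zeta|/\Lambda$ and $0\le1-\mathrm{sech}^2(\zeta/\Lambda)\le|\zeta|/\Lambda$. By Cauchy–Schwarz, the numerator is within $4w\epsilon/\Lambda=32\epsilon^2\rho$ of $m$. The denominator is at least $4/9$, and is within $3\epsilon/\Lambda+4\epsilon^2\le28\epsilon^2$ of $1$. Hence
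$$|\nabla\theta-m|\le135\epsilon^2\rho\le\rho/250\qquad\text{on }\Omega.\tag{4}$$

**Concentration.** Let $\chi=\min\{1,(2-g/10)_+\}$. Define $\Phi=\psi\chi e^{2ik\theta}$ on $\Omega$ and $\Phi=0$ elsewhere, and regard it as constant in $z$. By (3) and Markov's inequality,
$$\|\Psi-\Phi\|_2\le\Big(\int_{g>10}\psi^2\Big)^{1/2}+\frac1{10}\le\frac{\sqrt2+1}{10}<\frac14.$$
The function $\chi e^{2ik\theta}$, extended by zero, is bounded and Lipschitz, so $\Phi$ has a square-integrable gradient. Plancherel's theorem, (4) and $2k\rho=250\sqrt d$ give
$$\begin{aligned}\int|x-2km|^2|\mathcal F\Phi|^2dx&=\int|\nabla(\psi\chi)|^2+4k^2\int_\Omega\psi^2\chi^2|\nabla\theta-m|^2\\&\le(\sqrt d/2+1/10)^2+d\le2d.\end{aligned}$$
For $E=\{x:|x-2km|>20\sqrt d\}$, we conclude that
$$\|1_E\mathcal F\Psi\|_2\le\|1_E\mathcal F\Phi\|_2+\|\Psi-\Phi\|_2\le\frac{\sqrt2}{20}+\frac14<\frac12.$$
So $E$ has probability at most $1/4$ under (2). The final map in Algorithm 1 sends $2km$ to $\mu$. Outside $E$, the error is at most $20R/250<R/12$. ∎

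**Remark 1.** The phase $2k\theta(u)$ need not be close to a linear function of $u$. Only its gradient is controlled, and this is what gives the sharp dependence on $d$. Also, the weight and the nonnegativity of the law do not depend on the hypotheses. This matters because, in Lemma 1, a later stage is evaluated at every output of an earlier stage, including the inaccurate ones.

### B. Multiscale Refinement

Algorithm 2 halves the radius repeatedly. The early rounds are cheap, so they can be repeated to make their failures rare.

> **Algorithm 2: Mean estimation at a given scale**
>
> **Input:** Real numbers $n\ge1$ and $a>0$.
>
> 1. Set $J=\lceil\log_2n\rceil$, $R_j=2^ja$ and $k_j=\lceil C_0\sqrt{d(1+n2^{-j})}\rceil$. Let $c_J$ be one sample.
> 2. For $j=J,\dots,1$:
>    - Run Algorithm 1 with $(k_j,c_j,R_j)$ on fresh samples $8j+1$ times.
>    - Select an output within $R_j/6$ of more than half of the outputs. If there is none, select $c_j$.
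>    - Let $c_{j-1}$ be the projection of the selected point onto the ball of radius $R_j$ around $c_j$.
>
> **Return:** $\hat\mu=c_0$.

**Theorem 2.** Algorithm 2 uses at most $C\sqrt{dn}$ samples and has weight $e^{C\sqrt{dn}}$. If $\mathbb EY=\mu$ and $\mathbb E|Y-\mu|^2=\sigma^2$, then
$$\mathbb E|\hat\mu-\mu|\le10a+\frac{6\sigma^2}{an}.$$

*Proof.* For $j\le J$ we have $n2^{-j}>1/2$, so $k_j\le C\sqrt{dn}\,2^{-j/2}$. The sample size $1+\sum_j(8j+1)(2k_j+1)$ is therefore at most $C\sqrt{dn}$. The weight is at most $3$ raised to the sample size.

Put $\beta=\sigma^2/(an)$ and $e_j=|c_j-\mu|$. Call round $j$ *bad* if $e_j\le R_j$ and $e_{j-1}>R_{j-1}$.

If $R_j\ge\beta$, then $\sigma^2/R_j^2\le n2^{-j}$, so Theorem 1 applies whenever $e_j\le R_j$. By Hoeffding's inequality, more than half of the outputs are then within $R_j/12$ of $\mu$, except with probability $e^{-j}$. In that case the selected point is within $R_j/4$ of $\mu$, and the projection does not increase this distance. So a round with $R_j\ge\beta$ is bad with probability at most $e^{-j}$.

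The projections ensure that $e_0\le e_j+2R_j$ for every $j$. There are three cases.

- If $e_J>R_J$, then $e_0\le3e_J^2/R_J$. This contributes at most $3\beta$ to the expectation.
- If some round $j$ is bad, then $e_0\le3R_j$. This is at most $3\beta$ when $R_j<\beta$.
- Otherwise $e_0\le R_0=a$.

Thus $\mathbb Ee_0\le6\beta+a+3a\sum_{j\ge1}(2/e)^j\le6\beta+10a$. ∎

### C. Chebyshev Scale Selection

The right truncation level depends on events of probability $1/n$, which a sample of size $\sqrt n$ rarely contains. A Chebyshev polynomial lets us reach them in law.

Let $n=m^2$ for an integer $m\ge1$. For $v=\sin^2\phi\in[0,1]$, put
$$L_m(v)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^2,\qquad\kappa(v)=\frac{L_m(v)^3}{\int_0^1L_m^3}.$$
We have $L_m(v)\le\min\{1,1/(nv)\}$, and $L_m(v)\ge4/\pi^2$ for $v\le1/n$. So $\kappa$ is a probability density with
$$\kappa\le Cn,\qquad\int_0^1v\,\kappa(v)\,dv\le C/n.\tag{5}$$
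The ratio $\sin m\phi/\sin\phi$ is a Chebyshev polynomial of the second kind in $\cos\phi$. By the three-term recurrence, its coefficients have absolute sum at most $3^m$. Its square is a polynomial of degree $m-1$ in $\cos^2\phi=1-v$. Therefore
$$\int_{1-x}^1\kappa(v)\,dv=\sum_{l=1}^{3m}\gamma_lx^l,\qquad\sum_l\gamma_l=1,\qquad\sum_l|\gamma_l|\le e^{Cm}.\tag{6}$$

> **Algorithm 3: Scale-free mean estimation**
>
> **Input:** A perfect square $n=m^2$.
>
> 1. Let $c$ be one sample. Replace each later sample $Y$ by $Z=Y-c$.
> 2. Form $V_l=|Z_l|/\sqrt{\xi_l}$ for $l\le3m$, with independent $\xi_l$ uniform on $(0,1)$. Let $s$ be the output of $\sum_l\gamma_l\delta_{\max\{V_1,\dots,V_l\}}$.
> 3. If $s=0$, set $\hat z=0$. Otherwise let $\hat z$ be the output of Algorithm 2 with parameters $n$ and $a=s/n$, run on fresh copies of $Z\min\{1,s/|Z|\}$.
>
> **Return:** $\hat\mu=c+\hat z$.

**Theorem 3.** For an absolute constant $C_1\ge1$, Algorithm 3 is a signed estimator with at most $C_1\sqrt{dn}$ samples and weight $e^{C_1\sqrt{dn}}$. For every integrable $P$,
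$$\mathbb E|\hat\mu-\mu(P)|\le C\,r_n(P).$$

*Proof.* Condition on $c$, and let $Q(v)=\inf\{s\ge0:\Pr(V>s)\le v\}$. The expected distribution function in Step 2 is $\sum_l\gamma_l\Pr(V\le s)^l$. By (6), this is the distribution function of $Q(v)$ for $v\sim\kappa$. So Step 2 is a signed estimator, and we may write $s=Q(v)$. The sample size and weight follow from (6) and Theorem 2.

For $s>0$,
$$\mathbb E\min\{|Z|^2/s^2,1\}=\Pr(V>s).\tag{7}$$
The truncated vector thus has second moment at most $s^2v$. Truncation moves the mean by at most $\mathbb E(|Z|-s)_+\le\mathbb E(V-s)_+$.

Let $I(v)=\int_0^vQ$, so that $I(v)=sv+\mathbb E(V-s)_+$. By Theorem 2, the expected error given $v$ is at most
$$10Q(v)/n+6I(v).$$
This bound also holds when $s=0$. Since $Q$ is nonincreasing, $I(v)\le(1+nv)I(1/n)$, and $Q(v)\le nI(1/n)$ for $v\ge1/n$. Averaging over $v$ with (5), the expected error given $c$ is at most $C\,I(1/n)$.

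Let $\ell=\mathbb E(\sum_{j\le n}|Z_j|^2)^{1/2}$. We may assume that $\ell>0$. By symmetry, and then by Jensen's inequality applied to $(\sum_{2\le j\le n}|Z_j|^2)^{1/2}$,
$$\frac\ell n=\mathbb E\frac{|Z_1|^2}{(\sum_j|Z_j|^2)^{1/2}}\ge\mathbb E\frac{|Z|^2}{|Z|+\ell},$$
with the convention $0/0=0$. Integrating (7) over $s>\ell$ gives
$$\mathbb E(V-\ell)_+=\mathbb E\big[|Z|^2/\ell;\,|Z|\le\ell\big]+\mathbb E\big[2|Z|-\ell;\,|Z|>\ell\big]\le4\,\mathbb E\frac{|Z|^2}{|Z|+\ell}.$$
Hence $I(1/n)\le\ell/n+\mathbb E(V-\ell)_+\le5\ell/n$.

Finally, let $\ell_0=\mathbb E(\sum_{j\le n}|Y_j-\mu|^2)^{1/2}$. The triangle inequality gives $\ell\le\ell_0+\sqrt n\,|c-\mu|$, and Cauchy–Schwarz gives $\sqrt n\,\mathbb E|c-\mu|\le\ell_0$. The Khintchine–Kahane inequality in Hilbert space and symmetrization give $\ell_0\le Cnr_n(P)$. Averaging over $c$ completes the proof. ∎

### D. Optimal Rates for the Population

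We now apply Algorithm 3 to block averages and combine the tasks through Lemma 2.

**Theorem 4.** For all $N,t,d$ and $L>0$, there is an estimator $\hat G$ with the following property. For every population $\Pi$ of integrable distributions on $\mathbb R^d$, the law $G$ of $\mu(P)$ satisfies
$$\mathbb EW_1(\hat G,G)\le C\,\mathbb E_\Pi\,r_{n_*}(P)+\mathbb E_\Pi(|\mu(P)|-L)_++7LN^{-1/(4d)}.$$

*Proof.* We first construct a signed estimator with at most $t$ samples, weight at most $e^{K/8}\le2N^{1/8}$, and expected error at most $Cr_{n_*}(P)$.

If $K\le8C_1d$, then $n_*\le Ct$, and the sample mean suffices by (1). Otherwise, form $K$ averages of $b=\lfloor t/K\rfloor$ observations each. Run Algorithm 3 on these averages with $m=\lfloor K/(8C_1\sqrt d)\rfloor\ge1$. Its sample size and weight are within the limits, and its error is at most $Cr_{bm^2}(P)$. Since $bm^2\ge n_*/C$, (1) gives the claim.

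Project the output onto the ball of radius $L$ around the origin. This adds at most $(|\mu(P)|-L)_+$ to the error. Then round it to a $3LN^{-1/(4d)}$-net $S$ of that ball. The volume bound allows $|S|\le N^{1/4}$. The last term in Lemma 2 is at most $2L\cdot2N^{1/8}\cdot N^{-3/8}=4LN^{-1/4}$. ∎

**Remark 2.** The average error of the per-task sample means is $\mathbb E_\Pi r_t(P)$. Theorem 4 replaces $t$ by $n_*$ in this guarantee. If task $P$ has total variance $\sigma^2(P)$, the leading term is at most $C\,\mathbb E_\Pi\sigma(P)/\sqrt{n_*}$. The variances may be unknown, unbounded, and dependent on the means.

Let $\mathcal R_p(N,t,d)$ be the minimax expected $W_1$ error for the law of $\mu(P)$, over all populations with $\mathbb E_\Pi\mathbb E_P|X|^p\le1$.

**Theorem 5.** Suppose that $t\le N^{1/(5d)}$. Up to absolute constants,
$$\mathcal R_2(N,t,d)\asymp n_*^{-1/2}\asymp\min\Big\{\frac1{\sqrt t},\ \frac{\sqrt d}t+\sqrt{\frac d{t\ln N}}\Big\}.$$
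For $d=1$ and every $1<p\le2$,
$$\mathcal R_p(N,t,1)\asymp(tK)^{-(1-1/p)}.$$
Both lower bounds hold without the restriction on $t$. The proof is in the appendix.

**Remark 3.** Under a second moment there are three regimes. For $t\le d$, no number of tasks improves on $t^{-1/2}$. For $d\le t\le\ln N$, the rate is $\sqrt d/t$. For larger $t$, it is $\sqrt{d/(t\ln N)}$. Some restriction of the form $t\le N^{O(1/d)}$ is needed, because even exactly observed means leave an error polynomial in $N^{-1/d}$ [15].

The same gain applies to every parameter that can be estimated by an average.

**Corollary 1.** Let $\tau(P)\in\mathbb R^d$ satisfy $|\tau(P)|\le L$. Let $f$ be an $\mathbb R^d$-valued function that is integrable under each task. There is an estimator of the law $G$ of $\tau(P)$ with
$$\mathbb EW_1(\hat G,G)\le C\,\mathbb E_\Pi\mathbb E_P\Big|\frac1{n_*}\sum_{j=1}^{n_*}f(X_j)-\tau(P)\Big|+7LN^{-1/(4d)}.$$

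*Proof.* Let $e(P)$ be the inner expectation. Jensen's inequality gives $|\mathbb E_Pf-\tau(P)|\le e(P)$. So $(|\mathbb E_Pf|-L)_+\le e(P)$, and the law of $f(X)$ has $r_{n_*}\le2e(P)$. Apply Theorem 4 to $f(X)$ and use the triangle inequality. ∎

This covers per-client risks, importance-weighted policy values, and kernel estimates of a density at a point, with the bandwidth tuned for $n_*$ samples.

## IV. Learning Populations of Distributions: A Robust Testing Approach

We next estimate $\Pi$ itself, when the tasks lie near a finite-dimensional model. In this section, all distributions have densities with respect to one $\sigma$-finite measure on a standard Borel space. The Wasserstein distance is taken over the Hellinger metric $h(P,Q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$. The notion of dimension and the tournament below follow Le Cam [16] and Birgé [17].

**Definition 2.** A model $\mathcal Q$ has *dimension at most $D$*, for an integer $D\ge1$, if the following holds for all $\epsilon>0$ and $x\ge2$. Every ball of radius $x\epsilon$ in $(\mathcal Q,h)$ contains at most $x^D$ points that are pairwise more than $\epsilon$ apart.

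Any family with a Euclidean parameter and $h(Q_\theta,Q_{\theta'})\asymp|\theta-\theta'|^\gamma$ for some $\gamma>0$ has finite dimension. Examples with nonsmooth likelihoods include the Laplace and uniform location families on a bounded parameter interval.

We use the bounded test statistic of Baraud and Birgé [18], and include a proof of the bounds we need.

**Lemma 3.** Let $\Delta=h(Q,Q')$ and $\varphi=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$, with $0/0=0$. If $h(P,Q)\le\Delta/20$, then
$$\mathbb E_P\varphi\le-\Delta^2/8,\qquad\mathbb E_P\varphi^2\le2\Delta^2.$$

*Proof.* Write $\alpha=\sqrt q$, $\beta=\sqrt{q'}$ and $\sqrt p=\alpha+\eta$. We have $\int\varphi(\beta^2-\alpha^2)=\Delta^2$ and $\int\varphi(\alpha+\beta)^2=0$. The latter gives
$$\int\varphi(\alpha^2+\beta^2)=\tfrac12\int\varphi(\beta-\alpha)^2\le\Delta^2/2.$$
Hence $\int\varphi\alpha^2\le-\Delta^2/4$. Since $|\varphi|\le1$ and $|\varphi|\alpha\le|\beta-\alpha|$,
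$$\mathbb E_P\varphi\le-\Delta^2/4+2\Delta\|\eta\|_2+\|\eta\|_2^2,\qquad\mathbb E_P\varphi^2\le(\Delta+\|\eta\|_2)^2.$$
Now use $\|\eta\|_2\le\Delta/20$. ∎

Set $b=\lfloor t/K\rfloor$ and $k=c_DK$, where $c_D\in(0,1]$ is chosen below. Let $\epsilon_j=20\cdot2^j/(k\sqrt b)$.

A *level-$j$ test* compares $Q$ and $Q'$ at distance $\Delta\ge40\epsilon_j$. It estimates $\mathbb E_P\varphi$, and declares $Q$ the winner if the estimate is negative and $Q'$ otherwise. The estimate is formed as follows.

- If $2^j\le k$, run Algorithm 2 with $d=1$, $n=k^24^{-j}$ and $a=\Delta^2/640$ on averages of $b$ values of $\varphi$.
- If $2^j>k$, use the ordinary mean of $\lceil400/\epsilon_j^2\rceil$ values of $\varphi$.

> **Algorithm 4: Signed tournament**
>
> **Input:** A model $\mathcal Q$ of dimension at most $D$.
>
> 1. Let $J\ge0$ be the least integer with $\epsilon_J\ge2$. For $j\le J$, fix a maximal set $S_j\subseteq\mathcal Q$ of points pairwise more than $\epsilon_j$ apart. Let $Q_J$ be the only element of $S_J$.
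> 2. For $j=J-1,\dots,0$:
>    - Take as candidates the points of $S_j$ within $86\epsilon_j$ of $Q_{j+1}$.
>    - Compare each pair of candidates at distance at least $40\epsilon_j$ by the majority of $8j+40D+1$ level-$j$ tests on fresh samples.
>    - Let $Q_j$ be an undefeated candidate if one exists, and any candidate otherwise.
>
> **Return:** $Q_0$.

**Theorem 6.** Let $\mathcal Q$ have dimension at most $D$, and let $t\le N^{1/(D+2)}$. There is an estimator $\hat\Pi$ such that, for every population $\Pi$,
$$\mathbb EW_1(\hat\Pi,\Pi)\le256\,\mathbb E_\Pi\inf_{Q\in\mathcal Q}h(P,Q)+C_D\Big(\frac1t+\frac1{\sqrt{t\ln N}}\Big),$$
where $C_D$ depends only on $D$. If $\mathcal Q$ contains all mixtures of two distinct distributions, the second term is optimal up to a constant depending on $\mathcal Q$, even for populations supported on $\mathcal Q$.

*Proof.* **One test.** Suppose that $h(P,Q)\le2\epsilon_j$, so that Lemma 3 applies. When $2^j\le k$, we have $bn=400/\epsilon_j^2\ge640000/\Delta^2$. Theorem 2 bounds the expected error of the estimate by
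$$\frac{\Delta^2}{64}+\frac{7680}{bn}\le\frac{\Delta^2}{32}.$$
When $2^j>k$, the variance of the ordinary mean gives the same bound. By Markov's inequality, $Q$ loses with probability at most $1/4$. The same argument applies to $Q'$, since exchanging the two distributions changes the sign of $\varphi$.

**Resources.** One test at level $j<J$ uses at most $Cbk2^{-j}$ samples and has weight at most $\exp(Ck2^{-j})$. Each round has at least one candidate and at most $86^D$. Allot samples for the largest possible number of tests, and sum over $j$. Algorithm 4 then uses at most $C_Dbk$ samples and has weight $e^{C_Dk}$. Choose $c_D$ so that these are at most $t$ and $e^{K/8}$. Then
$$20/\sqrt{tK}\le\epsilon_0\le C_D/\sqrt{tK}.$$

**Accuracy.** Put $\delta=\inf_{Q\in\mathcal Q}h(P,Q)$. Suppose that $\epsilon_j>\delta$ and $h(P,Q_{j+1})\le42\epsilon_{j+1}$. Some $Q^*\in S_j$ is within $2\epsilon_j$ of $P$, and it is a candidate. By Hoeffding's inequality and a union bound, $Q^*$ wins all its comparisons except with probability $86^De^{-j-5D}\le e^{-j}$. When it does, every undefeated candidate is within $40\epsilon_j$ of $Q^*$, so $h(P,Q_j)\le42\epsilon_j$.

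The inequality $h(P,Q_j)\le42\epsilon_j$ holds at $j=J$. If $j$ is the largest index at which it fails, then
$$h(P,Q_0)\le84\epsilon_j+86\sum_{i\le j}\epsilon_i\le256\epsilon_j.$$
This is at most $256\delta$ if $\epsilon_j\le\delta$. For any other $j$, the event has probability at most $e^{-j}$. Therefore
$$\mathbb Eh(P,Q_0)\le256\delta+42\epsilon_0+256\epsilon_0\sum_{j\ge0}(2/e)^j\le256\delta+C\epsilon_0.$$

Apply Lemma 2 with $\tau(P)=P$ and $|S_0|\le(2\sqrt{tK})^D$. Its last term is at most $C_DN^{-3/8}(tK)^{D/4}$. This is at most $C_D/\sqrt{tK}$ when $t\le N^{1/(D+2)}$, which proves the upper bound.

**Optimality.** For coins, the minimax expected $W_1$ error is at least $1/(4t)$ by [1, Proposition 1]. It is at least $1/(3e^4\sqrt{t\ln N})$ for $t\le N^{2(e^4-1)}/36$ by [2, Theorem 3.3], and this range contains ours.

Suppose $\mathcal Q$ contains $(1-q)Q+qQ'$ for all $q\in[0,1]$. Tosses of a coin of bias $q$ can be converted into samples from this mixture. Choose an event $E$ with $Q'(E)>Q(E)$. The map
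$$P\mapsto\frac{P(E)-Q(E)}{Q'(E)-Q(E)},$$
clipped to $[0,1]$, recovers $q$ from the mixture. It is Lipschitz for $h$, because $|P(E)-P'(E)|\le h(P,P')$. Any estimator of $\Pi$ thus yields an estimator for coins, and both lower bounds transfer. ∎

## V. Conclusion

We determined the minimax rate for learning a population of means without a model for the observations, with sharp dependence on the number of tasks, the samples per task and the dimension. We also showed that no model of fixed finite Hellinger dimension has a slower rate than coins. The results are statistical: the constants are large, and we have not addressed running time. The best dependence on $d$ for $p<2$, and on $D$ in Theorem 6, remains open.

## Appendix: Proof of Theorem 5

### A. Upper Bounds

By symmetrization, and because $p\le2$,
$$nr_n(P)\le2\,\mathbb E\Big(\sum_j|X_j|^2\Big)^{1/2}\le2\big(n\,\mathbb E_P|X|^p\big)^{1/p}.$$
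Thus $\mathbb E_\Pi r_n(P)\le2n^{-(1-1/p)}$. Also $\mathbb E_\Pi(|\mu(P)|-L)_+\le L^{1-p}$. The restriction on $t$ gives
$$n_*\le N^{1/(5d)}\big(2+\ln N^{1/d}\big)\le CN^{1/(4d)}.$$
Theorem 4 with $L=n_*^{1/p}$ now gives $\mathcal R_p\le Cn_*^{-(1-1/p)}$, which proves both upper bounds.

### B. Lower Bounds

We use moment-matching priors with small mean, as in Wu and Yang [19]. We combine them across coordinates with a linear code.

**Lemma 4.** For every integer $\ell\ge1$, there are finitely supported probability measures $\pi_0,\pi_1$ on $[0,\ell^2+2]$ whose moments agree up to degree $\ell$, whose means are at most $36$, and whose supports are at distance at least $1$.

*Proof.* Let $x_j=\ell^2\sin^2(j\pi/2\ell)$ for $0\le j\le\ell$. Then $x_j\ge j^2$ and $x_{j+1}-x_j\ge\ell^2\sin^2(\pi/2\ell)\ge1$. Let $a_j=(-1)^j$, halved at $j=0$ and $j=\ell$. Discrete orthogonality of cosines gives $\sum_ja_jf(x_j)=0$ for every polynomial $f$ of degree less than $\ell$. Define
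$$\nu=\sum_{j=0}^\ell a_j\,\frac{\delta_{x_j}-(x_j+2)\delta_{-1}+(x_j+1)\delta_{-2}}{(x_j+1)(x_j+2)}.$$
For any polynomial $f$, the polynomial $f(x)-(x+2)f(-1)+(x+1)f(-2)$ is divisible by $(x+1)(x+2)$. So $\nu$ annihilates all polynomials of degree at most $\ell$. Moreover,
$$\nu(\{0\})=\frac14,\qquad\int(x+3)\,d|\nu|\le4\sum_{j\ge0}\frac1{j^2+1}\le9.$$
The positive and negative parts of $\nu$ have equal mass, which is at least $1/4$. Normalize them and shift them by $2$. ∎

**The code.** Fix an integer $1\le m\le\min\{d,K\}$. A Hamming ball of radius $m/20$ in $\{0,1\}^m$ has at most $2^{0.29m}$ points. By a union bound over a random matrix, there is an $m\times\lfloor m/2\rfloor$ matrix over $\mathbb F_2$ in which every set of at most $m/20$ rows is linearly independent. For $m<20$ this condition is vacuous.

Let $\mathcal C$ be the column span of this matrix. Any set of at most $m/20$ coordinates of a uniform codeword is uniformly distributed. A uniform point of $\{0,1\}^m$ is at Hamming distance more than $m/20$ from $\mathcal C$ with probability at least $1-2^{-0.21m}\ge1/8$.

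**The populations.** Set
$$\ell=\lceil80K/m\rceil,\qquad\lambda=\frac K{2et},\qquad M=\Big(\frac{\ell^2}{18\lambda}\Big)^{1/p}.$$
Draw $\beta$ uniformly from $\mathcal C$ under $\Pi_0$, and uniformly from $\{0,1\}^m$ under $\Pi_1$. Given $\beta$, draw independent $\xi_j\sim\pi_{\beta_j}$ and put $q_j=\lambda\xi_j/(2m\ell^2)$. With $\mathbf e_j$ the standard basis vectors, the task is
$$P=\delta_0+\sum_{j=1}^mq_j(\delta_{M\mathbf e_j}-\delta_0).$$
This is a probability distribution, because $\sum_jq_j\le\lambda\le1$. Under both populations, $\mathbb E|X|^p\le M^p\cdot18\lambda/\ell^2=1$.

**Indistinguishability.** A monomial in $q$ of total degree at most $4K$ has at most $m/20$ exponents larger than $\ell$. Its conditional expectation given $\beta$ depends only on the corresponding bits. It therefore has the same expectation under $\Pi_0$ and $\Pi_1$.

Expand $P^{\otimes t}=(\delta_0+(P-\delta_0))^{\otimes t}$. A term with $l$ factors $P-\delta_0$ has degree $l$ in $q$ and total variation norm at most $(2\lambda)^l$. The two laws of the data from one task thus differ in total variation norm by at most
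$$2\sum_{4K<l\le t}\binom tl(2\lambda)^l\le2\sum_{4K<l\le t}(K/l)^l\le4^{-4K}.$$
The sum is empty if $K=t$. Otherwise $K\ge\ln N$, and the bound is at most $N^{-5}$. The two laws of the entire data set are therefore within total variation distance $1/2$.

**Separation.** The mean of a task is $M\lambda\xi/(2m\ell^2)$, padded with zeros. Let $G_0$ and $G_1$ be its two laws. If $\beta$ is at Hamming distance more than $m/20$ from $\mathcal C$, then Lemma 4 puts $\xi$ at Euclidean distance at least $\sqrt{m/20}$ from every value possible under $\Pi_0$. The distance to the support of $G_0$ is a $1$-Lipschitz function, and $\ell\le81K/m$. Hence
$$W_1(G_0,G_1)\ge\frac18\sqrt{\frac m{20}}\,\frac{M\lambda}{2m\ell^2}\ge\frac1{C\sqrt m}\Big(\frac{m^2}{tK}\Big)^{1-1/p}.$$

Le Cam's two-point inequality gives $\mathcal R_p\ge W_1(G_0,G_1)/4$. For $p=2$, the choice $m=\min\{d,K\}$ gives $\mathcal R_2\ge n_*^{-1/2}/C$. For general $p$, the choice $m=1$ gives $\mathcal R_p\ge(tK)^{-(1-1/p)}/C$. ∎
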